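\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\flatelim}{\texttt{FlatElim}}
\newcommand{\findchart}{\texttt{FindChart}}
\newcommand{\pilot}{\texttt{Pilot}}
\newcommand{\remainder}{\texttt{Remainder}}

\title{Optimal Regret for Stochastic Low-Rank Tensor Bandits of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank tensor bandit, a learning agent picks one action in each of $m$ modes and observes a noisy value of an unknown low-rank tensor at that tuple. With $K$ actions per mode, there are $K^m$ arms. For every fixed order $m$ and rank bound $r\ge2$, we show that the minimax $n$-step regret is $\sqrt{nK\min\{K,1/\sigma\}}$ up to logarithmic factors, once $n\ge K\,\mathrm{poly}(1/\sigma)$. Here $\sigma$ is a lower bound on the normalized nonzero singular values of the tensor. Thus the exponent of $K$ does not depend on the order. For constant $\sigma$, our algorithm has regret $\tilde O(\sqrt{Kn})$ and $O((K/\Delta)\log(Kn))$, where $\Delta$ is the gap. For tensor trains, the regret is polynomial in $m$, $r$ and $1/\sigma$. The upper bounds also cover arbitrary sets of feature vectors in each mode. They follow from a general theorem on nonlinear bandits, which cancels the error of a linear approximation by an unbiased estimate of its Taylor remainder.
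\end{abstract}

\section{Introduction}

We consider the task of learning the best combination of several actions when only the noisy reward of the whole combination is observed. Katariya et al.~\cite{rank1} introduced its simplest form, where the agent picks a row and a column of a $K\times L$ matrix of rank $1$. They showed that the regret can scale with $K+L$ rather than $KL$.

Many decisions have more than two components. A marketer chooses a segment, an offer, a channel and a time. A designer chooses a variant for each of the $m$ parts of a web page. The expected rewards then form a tensor of order $m$. Its rank may be small, but it is rarely $1$, because the best offer depends on the segment. The question is whether the regret still scales with the sum of the dimensions. For well-conditioned tensors of fixed rank with $K$ actions per mode, the bounds that we know of are $\tilde O(K^{(m-1)/2}\sqrt n)$ \cite{zhou} and $\tilde O(K^2\sqrt n)$ \cite{shi}. Counting parameters suggests $\sqrt{Kn}$.

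We answer this question through four contributions. First, we design an elimination algorithm, \flatelim, for bandits whose rewards are analytic functions of $d$ parameters. Given a rough initial estimate, its regret is that of a $d$-dimensional linear bandit, up to a factor that measures curvature. Second, we show how to obtain such an estimate for low-rank tensors, and bound their curvature independently of the number of actions. This gives the rate $\sqrt{Kn}$ for every fixed order and rank, and regret polynomial in $m$ for tensor trains. Third, we show that the leading term of the regret is $\tilde O(K\sqrt n)$ for fixed order and rank, however poorly the tensor is conditioned. Finally, we prove lower bounds that match in $K$, the conditioning, the gap and the horizon.

We write $[m]=\{1,\dots,m\}$. The $k$-th largest and the least singular values of a matrix are $\sigma_k(\cdot)$ and $\sigma_{\min}(\cdot)$, and $\|\cdot\|_\infty$ is the largest absolute entry. For a polynomial $F$, $\|F\|$ is the sum of the absolute values of its coefficients. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$.

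\section{Setting}
\label{sec:setting}

There are $m\ge2$ \emph{modes}. Mode $v$ has a known finite set of actions $X_v\subset\R^{p_v}$. The set of \emph{arms} is $\cA=X_1\times\dots\times X_m$, and $N=|\cA|\ge2$. The mean of arm $a$ is
\[
M(a)=\langle\Theta,\,a_1\otimes\dots\otimes a_m\rangle\in[-1,1]
\]
for an unknown tensor $\Theta$. In the \emph{tabular} case, each $X_v$ is the standard basis, so the arms are the entries of $\Theta$.

At step $t$, the agent pulls an arm $a^{(t)}$. It observes an independent sample from the reward distribution of that arm, which is $1$-sub-Gaussian around $M(a^{(t)})$. The \emph{gap of arm} $a$ is $\max_bM(b)-M(a)$. The \emph{regret} $R(n)$ is the expected sum of the gaps of the arms pulled in $n\ge2$ steps. We denote by $\Delta$ the difference between the two largest means, so $\Delta=0$ if the best arm is not unique.

Rank is defined through a known tree on the modes. Let $D$ be the larger of $2$ and its maximum degree. Deleting an edge $e$ splits the modes into two sides. The \emph{unfolding} $M_e$ is the matrix of means whose rows are the partial arms on one side and whose columns are the partial arms on the other. Let $r_e\ge1$ be its rank, and let
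\[
r=\max_er_e,\qquad d=\sum_{v}p_v\prod_{e\ni v}r_e+\sum_er_e^2 .
\]
Two trees give the standard models.
\begin{itemize}
\item For a path, $r$ is the \emph{tensor-train rank}, which is at most the CP rank. Here $D=2$ and $d\le2r^2\sum_vp_v$.
\item For a star whose center is a dummy mode with $X_v=\{1\}$, the $r_e$ are the \emph{Tucker ranks}. Here $d\le r^{m-1}+2r\sum_vp_v$.
\end{itemize}

A rank-$1$ tensor can have a single nonzero entry, so low rank alone is not enough. Let $\nu$ be a known product distribution on $\cA$, uniform unless stated otherwise. We assume that
\begin{equation}
\label{eq:sigma}
\sigma_{r_e}\Big(\big[\sqrt{\nu(x)\nu(y)}\,M_e(x,y)\big]_{x,y}\Big)\ge\sigma>0\quad\text{for every edge }e,
\end{equation}
where $\nu(x)$ and $\nu(y)$ are marginal probabilities. This implies $\sigma\le\|M\|_\infty$. In the model of \cite{rank1}, \eqref{eq:sigma} holds with $\sigma=\mu^2$, where $\mu$ is the smaller of the average row and column values. The agent knows $n$, $\sigma$ and the ranks $r_e$.

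\section{Naive Solutions}
\label{sec:naive}

Consider the tabular case with $K$ actions per mode and constant $m$, $r$ and $\sigma$, so that $d=\Theta(K)$. Running \texttt{UCB1} \cite{auer} on all arms gives regret $O((K^m/\Delta)\log n)$. Eliminating the actions of each mode by their average rewards, as in \cite{rank1}, is not valid, because the action with the best average need not be part of the best arm. Estimating the whole tensor and then committing gives regret of order $K^{1/3}n^{2/3}$.

A better idea is to linearize, as Jedra et al.~\cite{jedra} do for matrices. About $d/\delta^2$ pulls determine all parameters to accuracy $\delta$. The means are then linear in the remaining uncertainty, up to an error of order $\delta^2$. However, linear bandit algorithms amplify such an error by $\sqrt d$, and in general this cannot be avoided \cite{lsw}. The resulting regret is about
\[
d/\delta^2+\sqrt{dn}+\sqrt d\,\delta^2n,
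\]
which is at least $d^{3/4}\sqrt n$ for every $\delta$.

We remove the error before it is amplified. Measuring an $\eps$-optimal arm to accuracy $\eps$ takes $\eps^{-2}$ pulls and costs $1/\eps$ in regret. The linearization error of that arm is mainly a sum of products of two numbers of size $\sqrt\eps$. Such a product can be estimated \emph{without bias}, with standard deviation $O(\eps)$, from $O(1/\eps)$ pulls of other arms. Even if those arms are bad, this again costs only $O(1/\eps)$. Subtracting a fresh estimate from each measurement turns the error into independent noise, which regression does not amplify.

\section{\flatelim\ Algorithm}
\label{sec:algorithm}

\flatelim\ takes as input a local description of the model, which we call a chart. Sections~\ref{sec:charts} and~\ref{sec:elim} apply to any bandit with $N$ arms and means in $[-1,1]$. Section~\ref{sec:find} builds a chart for a tensor. If a step is ever undefined, the agent plays arbitrarily from then on. This happens only on the failure events of our analysis.

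\subsection{Charts}
\label{sec:charts}

A \emph{chart} of dimension $d$ consists of the following.
\begin{itemize}
\item A finite set $P$ of \emph{probes}. Each probe names an arm, and several may name the same arm.
\item A subspace $V\subseteq\R^P$ of dimension at most $d$, and a center $\theta_0\in V$.
\item Positive numbers $H$ (the curvature), $\rho$ (the radius) and $\bar\Delta$, with $\rho\le1$ and $H\rho^2\le1$.
\item For each arm $a$, a power series $f_a(\theta_0+x)=\sum_{k\ge0}F_{a,k}(x)$ in $x\in\R^P$, where $F_{a,k}$ is homogeneous of degree $k$ and
\begin{equation}
\label{eq:curvature}
\|F_{a,k}\|\le H\rho^{2-k}\quad\text{for all }k\ge2 .
\end{equation}
\end{itemize}
Let $\theta\in\R^P$ be the vector of the means of the probes. The chart is \emph{valid} if $\theta\in V$, $\|\theta-\theta_0\|_\infty\le\rho/8$, $f_a(\theta)=M(a)$ for all $a$, and all gaps are at most $\bar\Delta$. We fix a number $\iota\ge\log((N+|P|)n)$. For tensors, $\iota=\log(2mNn)$.

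\subsection{Elimination}
\label{sec:elim}

\flatelim\ is shown in Algorithm~\ref{alg:main}. It uses three routines.

\paragraph{Spanners.} Let $\Phi$ be a finite set in a vector space of dimension at most $k$. A \emph{spanner} of $\Phi$ is a list $\phi_1,\dots,\phi_{3k}\in\Phi$, with repetitions allowed, and a linear map $\lambda:\mathrm{span}\,\Phi\to\R^{3k}$ such that
\[
\textstyle\phi=\sum_i\lambda_i(\phi)\phi_i\quad\text{and}\quad\|\lambda(\phi)\|_2\le1\quad\text{for all }\phi\in\Phi .
\]
A spanner always exists (Lemma~\ref{lem:spanner}).

\paragraph{\pilot$(\delta)$.} Take a spanner of the coordinate functionals on $V$. Pull each of the $3d$ corresponding probes $\lceil4\iota/\delta^2\rceil$ times, and let $Y_i$ be the empirical means. Estimate each functional $\phi$ by $\sum_i\lambda_i(\phi)Y_i$. This is linear in $\phi$, so it defines a point $\bar\theta\in V$, which is returned. If $\theta\in V$, the error of each coordinate is sub-Gaussian with variance proxy $\delta^2/(4\iota)$. Hence
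\begin{equation}
\label{eq:pilot}
\Pr\big(\|\bar\theta-\theta\|_\infty>\delta\big)\le2|P|e^{-2\iota}.
\end{equation}

\paragraph{\remainder$(a)$.} This routine uses the current $\bar\theta$, $\delta$ and degree $q\in\{1,2\}$. Expand $f_a(\bar\theta+x)=\sum_k\bar F_{a,k}(x)$ into homogeneous parts. Draw $k>q$ with probability $2^{q-k}$. If $\bar F_{a,k}=0$, return $0$. Otherwise draw a monomial $c\,x_{j_1}\cdots x_{j_k}$ of $\bar F_{a,k}$ with probability $|c|/\|\bar F_{a,k}\|$. For each $i\in[k]$, make $\lceil\delta^{-2}\rceil$ fresh pulls of probe $j_i$, and let $z_i$ be their average minus $\bar\theta(j_i)$. Return
\[
2^{k-q}\,\mathrm{sign}(c)\,\|\bar F_{a,k}\|\,z_1\cdots z_k .
\]

\begin{algorithm}[t]
\caption{\flatelim\ for a bandit with a given chart.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $q\gets1$ if $1+H\bar\Delta\le d$, and $q\gets2$ otherwise
\STATE $\Lambda\gets d\min\{1+H\bar\Delta,\,d\}$, \ $\eps_*\gets\sqrt{\Lambda\iota/n}$, \ $\cA_0\gets\cA$
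\FOR{stage $\ell=0,1,\dots$}
\STATE $\eps_\ell\gets2^{-\ell}$
\IF{$|\cA_\ell|=1$ or $\eps_\ell<\eps_*$}
\STATE Commit to any arm in $\cA_\ell$ for all remaining steps
\ENDIF
\STATE $\delta\gets\big(256\rho^{-2}\eps_\ell^{-2/3}+\mathbf 1\{q=1\}\,64H/\eps_\ell\big)^{-1/2}$, \ $\bar\theta\gets\pilot(\delta)$
\STATE For each $a\in\cA_\ell$, let $T_a$ be the restriction of $\sum_{k\le q}\bar F_{a,k}$ to $V$
\STATE Let $(T_{b_i})_i$ and $\lambda$ be a spanner of $\{T_a:a\in\cA_\ell\}$
\FOR{$\lceil8\iota\rceil$ repetitions}
\STATE For each $i$, $Y_i\gets(\text{average of $\eps_\ell^{-2}$ fresh pulls of }b_i)-\remainder(b_i)$
\STATE For each $a\in\cA_\ell$, record $\sum_i\lambda_i(T_a)Y_i$
\ENDFOR
\STATE $\hat M_\ell(a)\gets$ the median of the values recorded for $a$ in this stage
\STATE $\cA_{\ell+1}\gets\{a\in\cA_\ell:\hat M_\ell(a)\ge\max_{b\in\cA_\ell}\hat M_\ell(b)-10\eps_\ell\}$
\ENDFOR
\end{algorithmic}
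\end{algorithm}

The Taylor polynomials $T_a$ lie in a space of dimension at most $\binom{d+q}{q}\le3d^q$. So each stage measures at most $9d^q$ of the remaining arms, however many there are. With $q=1$, the algorithm cancels all nonlinear terms. When the curvature is large, it is cheaper to treat the quadratic terms as additional features and cancel only the rest. This is the case $q=2$.

\subsection{A Chart for Tensors}
\label{sec:find}

A \emph{cross} of a rank-$k$ matrix $Z$ is a choice of $k$ rows $I$ and $k$ columns $J$ such that $A=Z[I,J]$ is invertible. It gives the identity
\begin{equation}
\label{eq:skeleton}
Z=Z[:,J]\,A^{-1}\,Z[I,:].
\end{equation}
The cross is \emph{$g$-dominant} if all entries of $Z[:,J]A^{-1}$ and $A^{-1}Z[I,:]$ lie in $[-g,g]$. By Cramer's rule, a cross that maximizes $|\det A|$ is $1$-dominant.

Suppose that we have a cross for every edge $e=\{v,w\}$. Let $I_e^v$ be its $r_e$ partial arms on the side of $e$ that does \emph{not} contain $v$. We use two kinds of probes.
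\begin{itemize}
\item The \emph{edge block} $A_e$ consists of the arms $(y,y')$ with $y\in I_e^w$ and $y'\in I_e^v$.
\item The \emph{node block} $C_v$ consists of the arms $(a_v,(y_e)_{e\ni v})$ with $a_v\in X_v$ and $y_e\in I_e^v$.
\end{itemize}
The arms within a block are distinct, so $|P|\le(2m-1)N$. We view a point of $\R^P$ as a collection of arrays $(C_v,A_e)$. Let $V$ be the subspace where each $C_v$ is a linear function of $a_v$. Its dimension is at most $d$. Define
\begin{equation}
\label{eq:f}
f_a=\sum_{y}\ \prod_{v}C_v\big(a_v,(y_e^v)_{e\ni v}\big)\prod_{e=\{v,w\}}A_e^{-1}(y_e^v,y_e^w),
\end{equation}
where $y$ ranges over all choices of $y_e^v\in I_e^v$ for $v\in e$. By Lemma~\ref{lem:cross}, this formula recovers $M(a)$ from the means of the probes.

The routine \findchart\ first finds some crosses by random sampling, and then uses them to find dominant ones. Its parameters are
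\[
s=2mr^D,\qquad h_1=8r^2/\sigma,\qquad s_1=2m(h_1r)^D,\qquad\eta=\sigma/(16sr^4),\qquad u=\lceil64/\sigma^4\rceil .
\]
\begin{enumerate}
\item For each edge $e$, draw $u$ rows and $u$ columns of $M_e$ independently from the marginals of $\nu$. Estimate each of the $u^2$ entries from $\lceil4\iota h_1^2\rceil$ pulls. Repeat with fresh draws until the estimated matrix has an $r_e\times r_e$ submatrix with $\sigma_{\min}\ge\sigma/(4r)$. Take its rows and columns as the cross of $e$.
\item With these crosses, let $\bar\theta=\pilot(\eta/(2s_1))$, and let $\tilde M(a)=f_a(\bar\theta)$ for all $a$.
\item For each edge $e$, choose a new cross that maximizes $|\det A|$ in $\tilde M_e$. Return the chart of the new crosses, centered at the values of $\tilde M$ on the probes, with
\[
H=s^2h,\qquad\rho=1/(sh),\qquad\bar\Delta=4\|\tilde M\|_\infty .
\]
Here $h$ is the maximum of $1$ and the $\ell_1$ norms of the rows and columns of all $A_e^{-1}$ at the center.
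\end{enumerate}

\section{Analysis}

We prove our upper bounds in Section~\ref{sec:upper} and our lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion} compares them.

\subsection{Upper Bound}
\label{sec:upper}

Besides $d$ and $\Delta$, the leading term of our bound depends on a condition number. Let
\[
\omega=\min_e\ \max\{\sigma_{\min}(A):A\text{ is an }r_e\times r_e\text{ submatrix of }M_e\},\qquad\kappa=\|M\|_\infty/\omega .
\]
The agent does not know $\kappa$. For rank $1$, $\kappa=1$. In general, $r^{-1/2}\le\kappa\le r/\sigma$. The first inequality holds because $\sigma_{\min}(A)$ is at most the length of a row of $A$, and the second is from Lemma~\ref{lem:maxvol}.

\begin{theorem}
\label{thm:tensor}
Let $\Lambda_*=d\min\{m^2r^{2D+3}\kappa,\ d\}$ and $\iota=\log(2mNn)$. The regret of \findchart\ followed by \flatelim\ satisfies
\[
R(n)\lesssim\min\Big\{\frac{\Lambda_*\iota}{\Delta},\ \sqrt{\Lambda_*\iota n}\Big\}+d\,\iota\,m^8\Big(\frac{2r}{\sigma}\Big)^{cD},
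\]
where $c$ is a universal constant.
\end{theorem}

This is a consequence of the following result, which does not involve tensors.

\begin{theorem}
\label{thm:chart}
Given a valid chart of dimension $d$, let $\Lambda=d\min\{1+H\bar\Delta,\,d\}$. The regret of \flatelim\ satisfies
\[
R(n)\lesssim\min\Big\{\frac{\Lambda\iota}{\Delta},\ \sqrt{\Lambda\iota n}\Big\}+\Lambda\iota\rho^{-6}.
\]
\end{theorem}

The proof has three parts. We show that each stage estimates all remaining arms accurately, bound the regret of one stage, and sum over the stages. The lemmas are in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:chart}]
For the analysis, let all stages run to completion, even beyond step $n$. Since $\eps_*\ge n^{-1/2}$, there are at most $n$ stages.

\emph{Accuracy.} Fix a stage and write $\eps=\eps_\ell$. Condition on the history up to the end of \pilot, and suppose that $x=\theta-\bar\theta$ satisfies $\|x\|_\infty\le\delta$. Note that $x\in V$. By Lemma~\ref{lem:remainder}, for every $a\in\cA_\ell$,
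\[
M(a)=T_a(x)+Q_a,\qquad|Q_a|\le\eps,
\]
and $\remainder(a)$ has mean $Q_a$ and variance at most $\eps^2$. The variables $Y_i$ use separate pulls and separate random draws. So they are independent, with means $T_{b_i}(x)$ and variances at most $2\eps^2$. Each value recorded for arm $a$ therefore has mean
\[
\textstyle\sum_i\lambda_i(T_a)T_{b_i}(x)=T_a(x)
\]
and variance at most $2\eps^2\|\lambda(T_a)\|_2^2\le2\eps^2$. By Chebyshev's inequality, it deviates from $T_a(x)$ by more than $4\eps$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $\exp(-2\cdot8\iota(3/8)^2)\le e^{-2\iota}$. Otherwise $|\hat M_\ell(a)-M(a)|\le5\eps$.

Let $\mathcal E$ be the event that, in every stage, $\|\theta-\bar\theta\|_\infty\le\delta$ and $|\hat M_\ell(a)-M(a)|\le5\eps_\ell$ for all $a\in\cA_\ell$. By \eqref{eq:pilot} and the union bound, $\mathcal E$ fails with probability at most $n(2|P|+N)e^{-2\iota}\le1/n$. This contributes at most $2$ to the regret. As long as no estimate has failed, all optimal arms remain, and every arm in $\cA_{\ell+1}$ has gap at most $20\eps_\ell$. Hence every arm in $\cA_\ell$ has gap at most $40\eps_\ell$. This also holds for $\ell=0$.

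\emph{Regret of a stage.} Suppose that no estimate has failed before stage $\ell$. The arms $b_i$ are pulled $O(d^q\iota\eps_\ell^{-2})$ times in total, at a cost of at most $40\eps_\ell$ each. In \remainder, $\E[k]=q+2\le4$. So the probes are pulled $O(d^q\iota\delta^{-2})$ times in expectation, including in \pilot, at a cost of at most $\min\{2,\bar\Delta\}$ each. The choice of $q$ gives $d^q(1+\mathbf 1\{q=1\}H\bar\Delta)=\Lambda$. The expected regret of the stage on $\mathcal E$ is thus
\[
\lesssim\Lambda\iota\big(\eps_\ell^{-1}+\rho^{-2}\eps_\ell^{-2/3}\big).
\]

\emph{Total regret.} Stage $\ell$ explores only if $\eps_\ell\ge\eps_*$ and at least two arms remain. On $\mathcal E$, this requires $\eps_\ell\ge\bar\eps$, where $\bar\eps=\max\{\eps_*,\Delta/40\}$. We sum the two geometric series and apply Young's inequality, $\rho^{-2}\bar\eps^{-2/3}\le\rho^{-6}+\bar\eps^{-1}$. The regret of all exploration is then $O(\Lambda\iota(\bar\eps^{-1}+\rho^{-6}))$.

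On $\mathcal E$, the arm that the algorithm commits to has gap at most $40\eps_*$. If this gap is positive, it is at least $\Delta$, and so $\bar\eps=\eps_*$. The commitment therefore costs either nothing or at most $40n\eps_*=40\Lambda\iota/\bar\eps$. The claim follows from $\Lambda\iota/\bar\eps=\min\{\sqrt{\Lambda\iota n},\,40\Lambda\iota/\Delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
We apply Lemma~\ref{lem:find}. Its failure event contributes at most $2$ to the regret, and the pulls of \findchart\ are covered by the additive term. Outside the failure event, any chart returned within the horizon is valid, with $\Lambda\le49\Lambda_*$ and $\rho^{-1}\le4mr^{D+4}/\sigma$. Since $\kappa\le r/\sigma$, we have $\Lambda\rho^{-6}\lesssim d\,m^8r^{8D+28}\sigma^{-7}$. Theorem~\ref{thm:chart} bounds the regret of the remaining steps.
\end{proof}

\subsection{Lower Bound}
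\label{sec:lower}

Fix any tree and consider the tabular case with $\mathcal N(0,1)$ noise. Suppose that two of the modes, labeled $1$ and $2$, have $K$ actions each, where $K\ge4$ is even. Let $\sigma\le1/16$. Let $\mathcal M$ be the class of instances that satisfy \eqref{eq:sigma}, with $r_e=2$ on the edges that separate modes $1$ and $2$, and $r_e=1$ on the others. An algorithm is \emph{uniformly efficient} if its regret is $o(n^\alpha)$ for every $\alpha>0$ on every instance in $\mathcal M$.

\begin{theorem}
\label{thm:lower}
Let $G=K\min\{K,1/\sigma\}$.
\begin{enumerate}
\item[(a)] For any $0<\Delta\le\min\{\sigma,1/(4m)\}$, there is an instance in $\mathcal M$ with gap $\Delta$ on which every uniformly efficient algorithm has $\liminf_{n\to\infty}R(n)/\log n\ge G/(128\Delta)$.
\item[(b)] For any $n\ge16m^2K/\sigma^3$, every algorithm has $R(n)\ge\sqrt{Gn}/128$ on some instance in $\mathcal M$.
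\end{enumerate}
\end{theorem}

The proof hides a good arm in a quadratic term. The agent must either search about $K^2$ candidates for it, or detect a weak signal on arms with large gaps.

\begin{proof}
We identify actions with integers. Let $S=[K/2]$, $B=[K]\setminus S$ and $b=\sqrt{\Delta/\sigma}\le1$. For $i,j\in S\setminus\{1\}$, define
\[
Z=\tfrac12\mathbf 1_S\mathbf 1_S^\top+4\sigma\mathbf 1_B\mathbf 1_B^\top,\qquad
Z^{ij}=\tfrac12\mathbf 1_S\mathbf 1_S^\top+4\sigma(\mathbf 1_B+b\mathbf 1_{\{i\}})(\mathbf 1_B+b\mathbf 1_{\{j\}})^\top .
\]
Let $W(a)=(1-2\Delta)^{|\{v:\,a_v\ne1\}|}$, $M(a)=Z(a_1,a_2)W(a)$ and $M^{ij}(a)=Z^{ij}(a_1,a_2)W(a)$. These instances belong to $\mathcal M$ (Appendix~\ref{app:lower}).

In $M$, the best arm is $a^\circ=(1,\dots,1)$. Its mean is $1/2$ and the gap is $\Delta$. In $M^{ij}$, the mean of $a^\circ$ is still $1/2$, while arm $(i,j,1,\dots,1)$ has mean $(\frac12+4\Delta)(1-2\Delta)^2\ge\frac12+\Delta$, because $\Delta\le1/16$.

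Let $n_{ij}$, $n_{iB}$ and $n_{Bj}$ be the expected numbers of pulls under $M$ with $(a_1,a_2)$ in $\{(i,j)\}$, $\{i\}\times B$ and $B\times\{j\}$, respectively. The regret $R$ on $M$ satisfies
\[
\textstyle R\ge\Delta\sum_{i,j}n_{ij}+\frac12\big(\sum_in_{iB}+\sum_jn_{Bj}\big).
\]
The means in $M$ and $M^{ij}$ differ by at most $4\Delta$ on the first set, by at most $4\sqrt{\sigma\Delta}$ on the other two, and nowhere else. By the divergence decomposition \cite[Lemma 15.1]{book}, the KL divergence between the two laws of the history is at most
\[
8\Delta^2n_{ij}+8\sigma\Delta(n_{iB}+n_{Bj}).
\]
Each of $i$ and $j$ takes at least $K/4$ values. So the average of this bound over all pairs is at most $\max\{128\Delta/K^2,\,64\sigma\Delta/K\}R\le128\Delta R/G$. Fix a pair that does not exceed the average, and let $R'$ be the regret on $M^{ij}$.

The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for any event $E$. Taking $E$ to be the event that $a^\circ$ is pulled at most $n/2$ times gives
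\[
R+R'\ge\frac{n\Delta}{4}\exp\Big(-\frac{128\Delta R}{G}\Big).
\]
For (a), the left side is $o(n^\alpha)$ for every $\alpha>0$, since there are finitely many pairs. Taking logarithms gives the claim. For (b), let $\Delta=\sqrt{G/n}\le\sigma/(4m)$. Then either $R\ge\sqrt{Gn}/128$, or $R+R'\ge\sqrt{Gn}/(4e)$.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

In the tabular case with fixed $m$ and $r$, we have $d=O(K)$ and $\Lambda_*=O(K\min\{K,1/\sigma\})$. So the term of Theorem~\ref{thm:tensor} that grows with $1/\Delta$ matches Theorem~\ref{thm:lower}(a) up to a constant factor as $n\to\infty$. The worst-case bounds give the following.

\begin{corollary}
Fix a tree and $r\ge2$. Consider tabular instances with ranks at most $r$ that satisfy \eqref{eq:sigma} with $\sigma\le1/16$. Suppose that every mode has at most $K$ actions and two modes have exactly $K$, where $K\ge4$ is even. There is a constant $c'$, which depends only on the tree and $r$, such that for $n\ge K\sigma^{-c'}$ the minimax regret is
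\[
\sqrt{nK\min\{K,1/\sigma\}}
\]
up to a factor of $O(\log(Kn))$.
\end{corollary}

Poor conditioning can thus raise the leading term from $\sqrt{Kn}$ to $K\sqrt n$, but no further. For tensors of order three or more, this stays below the unstructured rate. The reason is that only quadratic terms cost $1/\eps$ to cancel. Cubic and higher terms cost $O(\eps^{-2/3})$.

\paragraph{Many modes.} For tensor trains with $K$ actions per mode, the leading term is $\tilde O(m^2r^{9/2}\sqrt{\kappa Kn})$ and the additive term is $\tilde O(K)\,\mathrm{poly}(m,r,1/\sigma)$, although there are $K^m$ arms. The parameter $\sigma$ need not decay with $m$. For example, let $M(a)=\frac1r\sum_{i=1}^r\prod_v\chi_{i,v}(a_v)$, where $\chi_{1,v},\dots,\chi_{r,v}$ are orthogonal sign vectors in each mode. Then $\sigma=1/r$.

\paragraph{Features.} The number of actions enters Theorem~\ref{thm:tensor} explicitly only through $\log N$. Suppose that each $X_v$ is a $1/(mn)$-net of an arbitrary subset of the unit ball in $\R^p$, so that $\log N=O(mp\log(mn))$. For fixed $m$ and $r$, the leading term is then $\tilde O(p\sqrt{\kappa n})$. With unit-norm features, $\sigma$ is typically polynomially small in $p$, and the additive term is then a higher power of $p$.

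\paragraph{Limitations.} Some additive term is necessary. A tensor with one entry equal to $1$ and all others $0$ has $\kappa=1$ and $\sigma=N^{-1/2}$, and finding that entry takes $\Omega(\sigma^{-2})$ pulls. However, we do not claim that our additive term, or the exponents of $m$ and $r$, are optimal. The algorithm also enumerates the arms, so its running time is exponential in $m$.

\section{Related Work}

Rank-$1$ bandits were introduced by Katariya et al.~\cite{rank1}. Later work improved the dependence on small means \cite{bernoulli} and attained the asymptotic lower bound \cite{trinh}. Factored bandits \cite{factored} allow many modes, but require the best action of each mode to be the same for all choices in the other modes. This fails for general tensors of rank $2$.

For matrices of higher rank, Kveton et al.~\cite{lowrank} prove a bound linear in $K+L$ under a separability assumption on the factors, with arms that are submatrices. Stojanovic et al.~\cite{stojanovic} prove one with an extra factor, the ratio of the largest gap to the smallest. Jedra et al.~\cite{jedra} obtain $\tilde O((K+L)^{3/4}\sqrt n)$ when the row is a random context. Their reduction to a misspecified linear bandit is the closest precedent of our method. For bilinear bandits with general arm sets in $\R^p$, the bounds of \cite{jun,jang} scale as $p^{3/2}\sqrt n$. The rate $p\sqrt n$ is known on Euclidean balls \cite{phase,huang}.

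Low-rank tensor bandits were proposed by Zhou et al.~\cite{zhou} in the tabular Tucker model. Shi et al.~\cite{shi} allow general tensors as arms, which our theorems do not cover. Liu et al.~\cite{liu} study unknown link functions with randomly drawn candidate arms.

Several of our tools are known. Phased elimination with an optimal design follows \cite{lsw}. Spanners are due to Hazan and Karnin \cite{hazan}, and the construction in Lemma~\ref{lem:spanner} is due to Bhaskara et al.~\cite{bhaskara}. Unbiased estimation of an analytic function from a random Taylor term and independent samples appears in \cite{noisy,blanchet}. Formula \eqref{eq:f} is cross interpolation \cite{goreinov,oseledets,ballani}, whose stability in high order was studied by Savostyanov \cite{savostyanov}. What is new here is the use of unbiased remainder estimates to remove misspecification at the cost of ordinary exploration, together with the curvature bound and the resulting regret rates.

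\section{Conclusions}

The regret of a well-conditioned low-rank tensor bandit is governed by the sum of its dimensions, in every fixed order and rank. We determined the optimal dependence on the number of actions, the conditioning, the gap and the horizon, up to logarithmic factors and an additive term. Theorem~\ref{thm:chart} is not specific to tensors. Any model whose mean vectors form a $d$-dimensional real-analytic submanifold has a chart near each of its points, with $d$ of the arms as probes. Three questions remain open: the optimal additive term, the optimal dependence on rank and order, and whether the same regret is attainable without enumerating the arms.

\begin{thebibliography}{99}\small
\bibitem{rank1} S. Katariya, B. Kveton, C. Szepesv\'ari, C. Vernade, Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017.
\bibitem{zhou} J. Zhou, B. Hao, Z. Wen, J. Zhang, W. W. Sun. Stochastic low-rank tensor bandits for multi-dimensional online decision making. arXiv:2007.15788.
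\bibitem{shi} C. Shi, C. Shen, N. D. Sidiropoulos. On high-dimensional and low-rank tensor bandits. ISIT, 2023.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002.
\bibitem{jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{book} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{bernoulli} S. Katariya, B. Kveton, C. Szepesv\'ari, C. Vernade, Z. Wen. Bernoulli rank-1 bandits for click feedback. IJCAI, 2017.
\bibitem{trinh} C. Trinh, E. Kaufmann, C. Vernade, R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. ALT, 2020.
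\bibitem{factored} J. Zimmert, Y. Seldin. Factored bandits. NeurIPS, 2018.
\bibitem{lowrank} B. Kveton, C. Szepesv\'ari, A. Rao, Z. Wen, Y. Abbasi-Yadkori, S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644.
\bibitem{stojanovic} S. Stojanovic, Y. Jedra, A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. NeurIPS, 2023.
\bibitem{jun} K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
\bibitem{jang} K. Jang, K.-S. Jun, S.-Y. Yun, W. Kang. Improved regret bounds of bilinear bandits using action space analysis. ICML, 2021.
\bibitem{phase} T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.
\bibitem{huang} B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
\bibitem{liu} Z. Liu, Y. Kang, T. C. M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025.
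\bibitem{hazan} E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.
\bibitem{bhaskara} A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
\bibitem{noisy} N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. IEEE Trans. Inf. Theory, 2011.
\bibitem{blanchet} J. Blanchet, N. Chen, P. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. Winter Simulation Conference, 2015.
\bibitem{goreinov} S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemporary Mathematics, 2001.
\bibitem{oseledets} I. Oseledets, E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. Linear Algebra Appl., 2010.
\bibitem{ballani} J. Ballani, L. Grasedyck, M. Kluge. Black box approximation of tensors in hierarchical Tucker format. Linear Algebra Appl., 2013.
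\bibitem{savostyanov} D. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. Linear Algebra Appl., 2014.
\end{thebibliography}

\appendix
\section{Upper Bound}
\label{app:upper}

\begin{lemma}[\cite{bhaskara}]
\label{lem:spanner}
Every nonempty finite set $\Phi$ in a space of dimension at most $k$ has a spanner.
\end{lemma}
\begin{proof}
Identify the span of $\Phi$ with $\R^{k'}$, where $k'\le k$. The case $k'=0$ is trivial. Otherwise, choose $\phi_1,\dots,\phi_{3k}$ to maximize the determinant of $\Sigma=\sum_i\phi_i\phi_i^\top$, and let $\lambda_i(\phi)=\phi_i^\top\Sigma^{-1}\phi$. Then $\phi=\sum_i\lambda_i(\phi)\phi_i$, and $\tau(\phi):=\phi^\top\Sigma^{-1}\phi=\|\lambda(\phi)\|_2^2$. Replacing $\phi_i$ by $\phi\in\Phi$ multiplies the determinant by
\[
(1+\tau(\phi))(1-\tau(\phi_i))+\lambda_i(\phi)^2\le1 .
\]
Sum over $i$ and use $\sum_i\tau(\phi_i)=k'$. This gives $(1+\tau(\phi))\,2k\le3k$, so $\tau(\phi)\le1$.
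\end{proof}

\begin{lemma}
\label{lem:remainder}
Consider stage $\ell$ with a valid chart, and suppose that $x=\theta-\bar\theta$ satisfies $\|x\|_\infty\le\delta$. Let $Q_a=M(a)-T_a(x)$. Then $\remainder(a)$ has mean $Q_a$ and second moment at most $\eps_\ell^2$. In particular, $|Q_a|\le\eps_\ell$.
\end{lemma}
\begin{proof}
Since $\delta\le\rho/16$, we have $\|\bar\theta-\theta_0\|_\infty\le\rho/4$. When the series is expanded around $\bar\theta$, terms of degree at least $2$ arise only from terms of degree at least $2$. So \eqref{eq:curvature} and the binomial theorem give
\[
\sum_{k\ge2}\|\bar F_{a,k}\|(\rho/4)^k\le\sum_{k\ge2}\|F_{a,k}\|(\rho/2)^k\le H\rho^2/2 .
\]
Hence $\|\bar F_{a,k}\|\le\frac12H\rho^2(4/\rho)^k$ for $k\ge2$. The rearrangement converges absolutely at $x$, so $Q_a=\sum_{k>q}\bar F_{a,k}(x)$.

Given the monomial, the variables $z_i$ are independent, even when a probe is repeated. They satisfy $\E z_i=x_{j_i}$ and $\E z_i^2\le2\delta^2$. Let $\gamma=8\delta/\rho\le\eps_\ell^{1/3}/2$. The second moment of the output is at most
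\[
\sum_{k>q}2^{k-q}\|\bar F_{a,k}\|^2(2\delta^2)^k\le\frac{(H\rho^2)^2}{4\cdot2^q}\sum_{k>q}\gamma^{2k}\le\big(H\rho^2\gamma^{q+1}\big)^2 .
\]
For $q=1$, $H\rho^2\gamma^2=64H\delta^2\le\eps_\ell$. For $q=2$, $H\rho^2\gamma^3\le\gamma^3\le\eps_\ell$. The output is therefore integrable. Its mean given $k$ is $2^{k-q}\bar F_{a,k}(x)$, so its mean is $Q_a$.
\end{proof}

\begin{lemma}
\label{lem:maxvol}
Let $A$ be a $1$-dominant cross of a rank-$k$ matrix $Z$.
\begin{enumerate}
\item[(a)] For any distributions $\nu_1$ and $\nu_2$ on the rows and columns, the $k$-th singular value of $[\sqrt{\nu_1(x)\nu_2(y)}\,Z(x,y)]_{x,y}$ is at most $k\,\sigma_{\min}(A)$. In particular, $\omega\ge\sigma/r$.
\item[(b)] Every $k\times k$ submatrix $A'$ of $Z$ has $\sigma_{\min}(A')\le k^2\sigma_{\min}(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:skeleton}, $Z=U_1AU_2$, where the entries of $U_1$ and $U_2$ lie in $[-1,1]$. After the weighting in (a), each of these factors has Frobenius norm at most $\sqrt k$. After the restriction in (b), each has Frobenius norm at most $k$.
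\end{proof}

\begin{lemma}
\label{lem:cross}
Let $Z:\cA\to\R$ have unfoldings of ranks $r_e$. Fix a cross of each unfolding, and let $\theta^Z\in\R^P$ be the values of $Z$ on the probes.
\begin{enumerate}
\item[(a)] $f_a(\theta^Z)=Z(a)$ for every arm $a$.
\item[(b)] Let $g,h\ge1$. Suppose that all crosses are $g$-dominant, and that all rows and columns of the matrices $A_e^{-1}$ have $\ell_1$ norm at most $h$. Let $\beta=2m(gr)^D$. For $\|x\|_\infty<1/(\beta h)$, the edge blocks of $\theta^Z+x$ are invertible and $f_a(\theta^Z+x)$ equals its Taylor series. The part of degree $k\ge1$ has norm at most $\beta^kh^{k-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $U$ be a connected set of nodes, and let $\partial U$ be the set of edges that leave it. Multiply the factors in \eqref{eq:f} that belong to the nodes and internal edges of $U$, and sum over the indices of the internal edges. We claim that the result is
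\begin{equation}
\label{eq:piece}
Z\big(a_U,(y_e)_{e\in\partial U}\big),
\end{equation}
where $y_e$ is the index of $e$ at its endpoint in $U$. For a single node, this is the definition of $C_v$. For a larger $U$, delete an internal edge $e$ and apply the claim to the two parts. The remaining sum over the two indices of $e$ is identity \eqref{eq:skeleton} for the unfolding $Z_e$. This proves the claim, and $U=[m]$ gives (a).

(b) Write $x_v$ and $x_e$ for the blocks of $x$. The absolute row sums of $A_e^{-1}x_e$ are at most $hr\|x\|_\infty<1$. So $A_e+x_e$ is invertible, and
\[
(A_e+x_e)^{-1}=\sum_{j\ge0}A_e^{-1}(-x_eA_e^{-1})^j
\]
converges absolutely as a series of monomials. Substitute this series and $C_v+x_v$ into \eqref{eq:f}, and expand.

A term of degree $k$ is described by $k$ \emph{marks} on the tree, one for each factor $x_v$ or $x_e$. A node has at most one mark. An edge has any number of marks, placed in order along it. There are at most $(2m)^k$ placements. For each mark, we also choose the entry of its block, in at most $r^D$ ways, since $a_v$ is fixed and $D\ge2$. These choices give at most $(2mr^D)^k$ monomials. It remains to bound the coefficient of each.

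Deleting the marks cuts the tree into \emph{pieces}. All indices at the marks are fixed, so the coefficient is, up to sign, a product with one factor per piece. We claim that a piece that touches $b$ marks contributes at most $gh^{b-1}$ in absolute value. There are two cases.
\begin{itemize}
\item The piece is a segment of one edge between two marks. Then $b=2$, and the factor is an entry of $A_e^{-1}$.
\item The piece contains a connected set $U$ of unmarked nodes. Then $b=|\partial U|\ge1$. The factor is an entry of the array \eqref{eq:piece} after it is multiplied by $A_e^{-1}$ along each $e\in\partial U$. After the first multiplication, all entries are at most $g$ in absolute value, by dominance. Each further multiplication increases this bound by a factor of at most $h$.
\end{itemize}
The incidence graph of marks and pieces is a tree. Counting its edges gives $\sum_{\text{pieces}}(b-1)=k-1$. Each mark touches at most $D$ pieces, so there are at most $kD$ pieces. The coefficient is therefore at most $g^{kD}h^{k-1}$ in absolute value. Multiplying by the number of monomials gives $\beta^kh^{k-1}$.
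\end{proof}

\begin{lemma}
\label{lem:find}
On an event of probability at least $1-1/n$, \findchart\ either reaches the horizon or returns a valid chart with
\[
1+H\bar\Delta\le49m^2r^{2D+3}\kappa,\qquad\rho^{-1}\le4mr^{D+4}/\sigma .
\]
Its expected number of pulls on this event is $O(d\iota m^4(2r/\sigma)^{cD})$ for a universal constant $c$.
\end{lemma}
\begin{proof}
Consider the event that every entry estimated in step 1 within the horizon has error at most $1/h_1$, and that \pilot\ attains its accuracy in step 2. By the sub-Gaussian tail bound and \eqref{eq:pilot}, it fails with probability at most $2(n+|P|)e^{-2\iota}\le1/n$. We use repeatedly that entrywise errors of size $\xi$ change the singular values of an $r_e\times r_e$ matrix by at most $r\xi$.

\emph{Step 1.} We first show that each draw is good with probability at least $1/2$. For a row $x$ of $M_e$, let $z_x(y)=\sqrt{\nu(y)}M_e(x,y)$, so that $\|z_x\|_2\le1$. The squared singular values in \eqref{eq:sigma} are the eigenvalues of $\E[z_xz_x^\top]$. The average of $z_xz_x^\top$ over $u$ random rows has expected squared Frobenius error at most $1/u$. By Markov's and Weyl's inequalities, with probability at least $3/4$ no eigenvalue changes by more than $\sigma^2/4$. Given the rows, the same argument applies to the columns. So with probability at least $1/2$, the sampled $u\times u$ matrix of means has $r_e$-th singular value at least $u\sigma/\sqrt2$.

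Such a matrix has rank $r_e$. By Lemma~\ref{lem:maxvol}(a), it has a cross with $\sigma_{\min}\ge\sigma/(\sqrt2r)$. On our event, estimation changes this value by at most $r/h_1=\sigma/(8r)$, so the loop stops. Thus it takes at most two draws per edge in expectation. Conversely, the accepted submatrix has true $\sigma_{\min}\ge\sigma/(8r)$. It is therefore a cross of $M_e$, and the rows and columns of its inverse have $\ell_1$ norm at most $h_1$. Since $\|M\|_\infty\le1$, it is $h_1$-dominant.

\emph{Step 2.} Apply Lemma~\ref{lem:cross} to $M$ with $g=h=h_1$, so that $\beta=s_1$. Since $\eta h_1\le1$,
\[
\|\tilde M-M\|_\infty\le\sum_{k\ge1}s_1^kh_1^{k-1}\Big(\frac{\eta}{2s_1}\Big)^k\le\eta .
\]
Formula \eqref{eq:f} shows that $\tilde M_e$ has rank at most $r_e$. It also shows that $\tilde M$ is linear in each $a_v$, because $\bar\theta\in V$.

\emph{Step 3.} We have $r\eta\le\sigma/(2r)\le\omega/2$. So each $\tilde M_e$ has an $r_e\times r_e$ submatrix with $\sigma_{\min}\ge\omega/2$, and its rank is exactly $r_e$. The new crosses are $1$-dominant for $\tilde M$. By Lemma~\ref{lem:maxvol}(b), they have $\sigma_{\min}\ge\omega/(2r^2)$. Since $\sigma/r\le\omega\le\sqrt r$,
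\[
1\le h\le2r^3/\omega\le2r^4/\sigma .
\]
Apply Lemma~\ref{lem:cross}(b) to $\tilde M$ with $g=1$, so that $\beta=s$. This gives $\|F_{a,k}\|\le s^kh^{k-1}=H\rho^{2-k}$. Also $\rho\le1$, $H\rho^2=1/h\le1$ and $\theta_0\in V$. So the output is a chart.

We now check that it is valid. By multilinearity, $\theta\in V$. By the choice of $\eta$, $\|\theta-\theta_0\|_\infty\le\eta\le\rho/8$. Hence the edge blocks of $\theta$ are invertible, and the new crosses are also crosses for $M$. Lemma~\ref{lem:cross}(a) gives $f_a(\theta)=M(a)$. Since $\eta\le\|M\|_\infty/2$, we have $2\|M\|_\infty\le\bar\Delta\le6\|M\|_\infty$, so $\bar\Delta$ bounds all gaps.

The stated bounds follow from $\rho^{-1}=sh$, $\kappa\ge r^{-1/2}$ and
\[
H\bar\Delta\le4m^2r^{2D}\cdot\frac{2r^3}{\omega}\cdot6\|M\|_\infty=48m^2r^{2D+3}\kappa .
\]
Finally, step 1 takes $O(mu^2\iota h_1^2)$ pulls in expectation, step 2 takes $O(d\iota s_1^2/\eta^2)$ pulls, and step 3 takes none.
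\end{proof}

\section{Lower Bound}
\label{app:lower}

We verify that the instances in the proof of Theorem~\ref{thm:lower} belong to $\mathcal M$. The matrices $Z$ and $Z^{ij}$ have entries in $[0,3/4]$ and rank at most $2$. Deleting row $i$ and column $j$ from either one leaves a block diagonal matrix. Its nonzero singular values are $(K/2-1)/2\ge K/8\ge2\sigma K$ and $2\sigma K$. Deleting rows and columns cannot increase a singular value. So both matrices have rank $2$ and $\sigma_2\ge2\sigma K$.

First omit the factor $W$. If an edge separates modes $1$ and $2$, its unfolding repeats all rows of the matrix equally often, and likewise all columns. It has rank $2$, and the left side of \eqref{eq:sigma} is at least $2\sigma$. Any other unfolding has rank $1$. In that case, the left side of \eqref{eq:sigma} is the Frobenius norm of the matrix divided by $K$, which is again at least $2\sigma$.

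The factor $W$ is a product over the modes, so it only rescales the rows and columns of each unfolding. This preserves the ranks and multiplies each singular value by at least $(1-2\Delta)^m\ge1/2$. Hence \eqref{eq:sigma} holds.

\end{document}
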